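# On the limit points of a derivative-free smoothing algorithm for finite minimax problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative-free algorithm of Liuzzi, Lucidi and Sciandrone for linearly constrained finite minimax problems has at least one stationary limit point. We ask whether all its limit points are stationary, and show that they need not be. On a box-constrained problem with four polynomial components, with coordinate directions and suitable starting data, the iterates accumulate on a segment of nonstationary points.

We then determine when this can happen. Let a step $\alpha$ be accepted if it gives a decrease $\gamma\alpha^p$, and let the smoothing parameter $\mu$ be reduced when the steps fall below $\mu^\nu$, where $p,\nu>1$. The original values are $p=\nu=2$. We assume bounded level sets, reciprocal expansion and contraction factors, and a safeguard for steps cut by the boundary. Then all limit points are stationary, for every analytic problem and every admissible choice of directions and starting data, if and only if $p<2$ and $p\le\nu$. For $C^\infty$ problems no pair of exponents suffices. If the required decrease is divided by $\mu^{p-1}$, every pair suffices, even for $C^2$ problems.

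*Key words:* derivative-free optimization, finite minimax problems, smoothing, sufficient decrease, Łojasiewicz inequality.

*AMS subject classifications:* 65K05, 90C47, 90C56.

## 1. Introduction

The maximum of finitely many smooth functions may increase along every direction of a positive spanning set at a point that is not stationary. A method that samples only those directions can stall there. Liuzzi, Lucidi and Sciandrone [1] overcame this difficulty by sampling an exponential smoothing of the maximum and tying the smoothing parameter $\mu$ to the stepsize. They proved that the iterates *at which $\mu$ is reduced* accumulate only at stationary points.

It is natural to ask about the other iterates. The underlying method for smooth problems [2] has only stationary limit points. So does the algorithm of [1] on convex problems, because its objective values converge. One might therefore expect the restriction to a subsequence to be removable, at least for polynomial data.

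In this paper we show that it is not, and we identify the cause. We consider the algorithm of [1] with required decrease $\gamma\alpha^p$, reduction threshold $\mu^\nu$ and a boundary safeguard, on problems with bounded level sets.

- For analytic components, all limit points are stationary if $p<2$ and $p\le\nu$.
- For every other pair $p,\nu>1$ there is a polynomial counterexample. For $p\ge2$ it uses coordinate directions and reciprocal expansion and contraction factors, and it applies to the original algorithm. For $\nu<p<2$ it uses directions that depend on the iteration, as [1] allows.
- For $C^\infty$ components there is a counterexample for every pair.
- With required decrease $\gamma\alpha^p/\mu^{p-1}$, all limit points are stationary for every pair and all $C^2$ components.

The conditions on the exponents come from a balance. Near a nonstationary point the steps are at least of order $\mu$, so passing by it costs a decrease of order $\mu^{p-1}$. For analytic data we bound the decrease that is still available when $\mu$ is reduced. The conditions say that it cannot pay this cost.

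The closest later work is that of Garmanjani and Vicente [3]. They study smoothing direct search with the same two exponents, and obtain subsequential stationarity and complexity bounds. Audet [4] showed by examples that the convergence theory of pattern search, which uses simple decrease and no smoothing, is tight. Tao [5, 6] gives counterexamples and positive results on a different question, whole-sequence convergence of first-order splitting methods with variable smoothing. To our knowledge, the question above has not been addressed.

Several of our tools are standard: a merit function containing the stepsize (see [7]), the stepsize as a stationarity measure [8], the crossing argument of trust-region theory [9], and the use of the Łojasiewicz inequality [10] for descent methods [11].

Section 2 describes the problem. Section 3 gives general conditions under which all limit points are stationary. Section 4 applies them to the algorithm, and Section 5 contains the counterexamples.

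## 2. Problem definition and smooth approximation

We consider the problem

$$\min_{x\in\mathcal F} f(x),\qquad f(x)=\max_{1\le i\le q}f_i(x),\qquad \mathcal F=\{x\in\mathbb R^n: Ax\le b\},\tag{1}$$

where $A$ has rows $a_j^T$.

**Assumption 1.** *The functions $f_i$ are of class $C^2$ on $\mathbb R^n$, the set $\mathcal F$ is nonempty, and the level sets of $f$ in $\mathcal F$ are bounded.*

For $x\in\mathcal F$ and $\epsilon\ge0$, let

$$I(x;\epsilon)=\{j:a_j^Tx\ge b_j-\epsilon\},\qquad T(x;\epsilon)=\{d:a_j^Td\le0\text{ for all } j\in I(x;\epsilon)\}.$$

The point $x$ is *stationary* if the directional derivative of $f$ at $x$ is nonnegative on $T(x;0)$.

For $\mu>0$ the smoothing function is

$$f(x,\mu)=\mu\ln\sum_{i=1}^q\exp(f_i(x)/\mu).$$

We recall from [1, Proposition 2.2] that it is nondecreasing in $\mu$ and that

$$f(x)\le f(x,\mu)\le f(x)+\mu\ln q,\qquad \nabla f(x,\mu)=\sum_i\lambda_i(x,\mu)\nabla f_i(x).\tag{2}$$

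Here the weights $\lambda_i(x,\mu)=\exp((f_i(x)-f(x,\mu))/\mu)$ sum to one. For bounded $x$ and $\mu$, the Hessian has norm $O(1/\mu)$. Since $f(x,\mu)-\sum_i\lambda_if_i(x)=-\mu\sum_i\lambda_i\ln\lambda_i$, we also have

$$\sum_i\lambda_i(x,\mu)\,(f(x)-f_i(x))\le\mu\ln q.\tag{3}$$

Throughout, $c$ and $C$ are positive constants that do not depend on the iteration and may change from line to line.

## 3. Conditions for the stationarity of all limit points

**Definition 3.1.** A point $x\in\mathcal F$ is *$(u,v)$-stationary* if there are multipliers $\lambda\ge0$ and $\zeta\ge0$, with $\sum_i\lambda_i=1$, such that

$$\Big\|\sum_i\lambda_i\nabla f_i(x)+A^T\zeta\Big\|\le u,\qquad \sum_i\lambda_i(f(x)-f_i(x))+\zeta^T(b-Ax)\le v.$$

Suppose that $\bar x$ is a limit of $(u_k,v_k)$-stationary points with bounded multipliers and $u_k,v_k\to0$. Then $\bar x$ is stationary. Indeed, limiting multipliers are supported on the active components and constraints, and $\sum_i\lambda_i\nabla f_i(\bar x)^Td=-\zeta^TAd\ge0$ for $d\in T(\bar x;0)$.

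We use the Łojasiewicz inequality [10] in the following form. If $\mathcal L$ is real analytic near $\bar z$, there are $\vartheta\in(0,1)$ and $C$ such that $|\mathcal L(z)-\mathcal L(\bar z)|^\vartheta\le C\|\nabla\mathcal L(z)\|$ near $\bar z$.

**Proposition 3.2.** *Let the $f_i$ be analytic, let $0<\tau<1$, and let $\mu_k>0$ tend to zero. Let $\{x_k\}$ be bounded, with $f(x_k)\to\bar f$. If $x_k$ is $(C\mu_k^\tau,C\mu_k)$-stationary with bounded multipliers, then $f(x_k)-\bar f=o(\mu_k^\tau)$.*

**Proof.** We use a higher-power form of the familiar substitution of squares for nonnegative variables. Choose an integer $N$ with $1-1/N\ge\tau$, and define

$$\mathcal L(x,t,\ell,w)=t+\sum_i\ell_i^N(f_i(x)-t)+\sum_jw_j^N(a_j^Tx-b_j).$$

Let $z_k$ be the point with $x=x_k$, $t=f(x_k)$, $\ell_i=\lambda_i^{1/N}$ and $w_j=\zeta_j^{1/N}$, where $\lambda,\zeta$ are the multipliers of $x_k$. The sequence $\{z_k\}$ is bounded, and $|\mathcal L(z_k)-f(x_k)|\le C\mu_k$.

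At $z_k$ we have $\partial_t\mathcal L=0$ and $\|\nabla_x\mathcal L\|\le C\mu_k^\tau$. With $\Delta_i=f(x_k)-f_i(x_k)$,

$$|\partial_{\ell_i}\mathcal L|=N(\lambda_i\Delta_i)^{1-1/N}\Delta_i^{1/N}=O(\mu_k^\tau).$$

The same estimate holds for $\partial_{w_j}\mathcal L$. Hence $\|\nabla\mathcal L(z_k)\|=O(\mu_k^\tau)$.

Every subsequence of $\{z_k\}$ has a further subsequence that converges to some $\bar z$, and $\mathcal L(\bar z)=\bar f$. Along it, $|\mathcal L(z_k)-\bar f|=O(\mu_k^{\tau/\vartheta})=o(\mu_k^\tau)$. Since $\mu_k=o(\mu_k^\tau)$, the result follows. □

The next proposition expresses the balance described in the introduction.

**Proposition 3.3.** *Let $\{x_k\}\subset\mathcal F$, let $\mu_k>0$ be nonincreasing with limit zero, and put $K=\{k:\mu_{k+1}<\mu_k\}$. Let $M_k>0$, $\Psi_k\to\bar f$, $p>1$ and $\tau\ge0$. Suppose that:*

*(a) $M_k/\mu_k\to0$ along $K$, and every limit of a subsequence of $\{x_k\}$ along which $M_k/\mu_k\to0$ is stationary;*

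*(b) $\Psi_k-\Psi_{k+1}\ge c\,\mu_k^\tau(M_k/\mu_k)^{p-1}\|x_{k+1}-x_k\|$;*

*(c) $\Psi_k-\bar f=o(\mu_k^\tau)$.*

*Then every limit point of $\{x_k\}$ is stationary.*

**Proof.** Let $\bar x$ be a nonstationary limit point. By (a), there is $\rho>0$ such that $M_k/\mu_k\ge\rho$ and $k\notin K$ for all large $k$ with $\|x_k-\bar x\|\le2\rho$.

Take a large $k$ with $\|x_k-\bar x\|\le\rho$. Since $K$ is infinite, there is a first $l>k$ with $\|x_l-\bar x\|>2\rho$. The smoothing parameter is constant from $k$ to $l$, so (b) gives

$$\Psi_k-\bar f\ge\Psi_k-\Psi_l\ge c\rho^p\mu_k^\tau.$$

This holds for infinitely many $k$, which contradicts (c). □

## 4. The derivative-free method and its global convergence

The search directions are subject to the same requirement as in [1].

**Assumption 2.** *The sets $D_k=\{d_k^1,\dots,d_k^{r_k}\}$ consist of unit vectors, their union is finite, and $1\le r_k\le\bar r$. For some $\bar\epsilon>0$, the set $D_k\cap T(x_k;\epsilon)$ generates the cone $T(x_k;\epsilon)$ for all $k$ and all $\epsilon\in[0,\bar\epsilon]$.*

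**Algorithm DF$(p,\nu)$**

**Data.** $x_0\in\mathcal F$; $\tilde\alpha_0,\mu_0,\gamma>0$; $\theta,\delta\in(0,1)$; $p,\nu>1$; and either $\kappa=0$ (*standard test*) or $\kappa=p-1$ (*scaled test*).

For $k=0,1,\dots$:

**Step 1.** Choose $D_k$. Set $\beta_k=\gamma\mu_k^{-\kappa}$, $y_k^1=x_k$ and $\tilde\alpha_k^1=\tilde\alpha_k$.

**Step 2.** For $i=1,\dots,r_k$, say that a step $\alpha>0$ *passes* if
$$f(y_k^i+\alpha d_k^i,\mu_k)\le f(y_k^i,\mu_k)-\beta_k\alpha^p,$$
and proceed as follows.

- Let $\bar\alpha\in[0,\infty]$ be the largest feasible step from $y_k^i$ along $d_k^i$, and set $\alpha=\min\{\bar\alpha,\tilde\alpha_k^i\}$.
- If $\alpha=0$ or $\alpha$ does not pass, set $\alpha_k^i=0$. Otherwise, while $\alpha<\bar\alpha$ and $\min\{\bar\alpha,\alpha/\delta\}$ passes, replace $\alpha$ by this number; then set $\alpha_k^i=\alpha$.
- Set $y_k^{i+1}=y_k^i+\alpha_k^id_k^i$ and $\tilde\alpha_k^{i+1}=\max\{\alpha_k^i,\theta\tilde\alpha_k^i\}$.

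**Step 3.** Set $x_{k+1}=y_k^{r_k+1}$, $\tilde\alpha_{k+1}=\tilde\alpha_k^{r_k+1}$ and
$$M_k=\max_{1\le i\le r_k}\max\{\tilde\alpha_k^i,\alpha_k^i\},\qquad \mu_{k+1}=\min\{\mu_k,M_k^{1/\nu}\}.$$

We call $\tilde\alpha_k^i$ a *trial step* and $\alpha_k^i$ an *accepted step*.

With $p=\nu=2$ and the standard test, this is the algorithm of [1], run without its optional improvement of $x_{k+1}$, apart from one safeguard. After a success, [1] sets $\tilde\alpha_k^{i+1}=\alpha_k^i$. The two rules agree unless the trial step is cut by the boundary.

Step 2 gives $\theta^{\bar r}M_k\le\tilde\alpha_{k+1}\le M_k$. Hence, for $k\ge1$,

$$\tilde\alpha_k^i\ge\theta^{2\bar r}M_{k-1}\ge\theta^{2\bar r}\mu_k^\nu,\qquad \mu_{k+1}\ge\theta^{\bar r/\nu}\mu_k.\tag{4}$$

If $\tilde\alpha_0=\mu_0^\nu$, the bounds in terms of $\mu_k$ also hold for $k=0$.

We use the merit function

$$\Psi_k=f(x_k,\mu_k)+\tfrac12\beta_k\tilde\alpha_k^p+B\mu_k,\qquad B=\tfrac12\gamma\kappa\mu_0^{\nu p-\kappa-1}.$$

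**Proposition 4.1.** *Under Assumptions 1 and 2, the algorithm is well defined and*

$$\Psi_k-\Psi_{k+1}\ge\tfrac12(1-\theta^p)\beta_kM_k^p.\tag{5}$$

*Moreover, $\{x_k\}$ is bounded, $M_k\to0$, $\mu_k\to0$, and $\Psi_k$ and $f(x_k)$ have a common limit $\bar f$.*

**Proof.** Each expansion terminates because $f(\cdot,\mu)$ is bounded below on $\mathcal F$. With $S_k=\sum_i(\alpha_k^i)^p$, we have

$$f(x_{k+1},\mu_{k+1})\le f(x_k,\mu_k)-\beta_kS_k,\qquad \tilde\alpha_{k+1}^p\le\theta^p\tilde\alpha_k^p+S_k,\qquad M_k^p\le\tilde\alpha_k^p+S_k.$$

If $\mu_{k+1}<\mu_k$, then $\tilde\alpha_{k+1}\le M_k=\mu_{k+1}^\nu$. By the mean value theorem, in all cases

$$\tfrac12(\beta_{k+1}-\beta_k)\tilde\alpha_{k+1}^p\le B(\mu_k-\mu_{k+1}).$$

Therefore $\Psi_k-\Psi_{k+1}\ge\frac12\beta_k\big(S_k+(1-\theta^p)\tilde\alpha_k^p\big)$, which gives (5).

Since $f(x_k)\le\Psi_k\le\Psi_0$, the iterates are bounded and $\Psi_k$ converges. Thus $\beta_kM_k^p\to0$, so $M_k\to0$ and $\mu_k\to0$. Finally, $\Psi_k-f(x_k)\to0$ by (2). □

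**Proposition 4.2.** *Under Assumptions 1 and 2, put $\tau=p-1-\kappa$. For large $k$, the point $x_k$ is $(u_k,v_k)$-stationary with bounded multipliers, where*

$$u_k=C\Big(\frac{M_k}{\mu_k}+\mu_k^\tau\Big(\frac{M_k}{\mu_k}\Big)^{p-1}\Big),\qquad v_k=C(\mu_k+M_k).$$

**Proof.** Let $\epsilon_k=\|A\|(\bar r+1/\delta)M_k$, which is at most $\bar\epsilon$ for large $k$. Put $T_k=T(x_k;\epsilon_k)$ and take $d_k^i\in T_k$.

The constraints in $I(x_k;\epsilon_k)$ do not limit the step along $d_k^i$. The others have slack greater than $\epsilon_k$ at $x_k$, and $\|y_k^i-x_k\|\le\bar rM_k$. Hence $\bar\alpha>M_k/\delta$, and one of the steps $\tilde\alpha_k^i$, $\alpha_k^i/\delta$ was tested and did not pass. By the mean value theorem,

$$-\nabla f(x_k,\mu_k)^Td_k^i\le C(\beta_kM_k^{p-1}+HM_k),\tag{6}$$

where $H$ bounds the Hessian within distance $(\bar r+1/\delta)M_k$ of $x_k$. We may take $H=C/\mu_k$.

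Decompose $-\nabla f(x_k,\mu_k)=d+A^T\zeta$ into its orthogonal projections on $T_k$ and on the polar cone, with $\zeta\ge0$ supported on $I(x_k;\epsilon_k)$. By Carathéodory's theorem, each projection is a nonnegative combination of linearly independent generators. There are finitely many possible sets of generators. So we may take $\|\zeta\|\le C$, and write $d$ as a nonnegative combination of $D_k\cap T_k$ with coefficients summing to at most $C\|d\|$.

Since $\|d\|^2=-\nabla f(x_k,\mu_k)^Td$, inequality (6) gives $\|d\|\le u_k$. Also $\zeta^T(b-Ax_k)\le C\epsilon_k$. Relations (2) and (3) complete the proof. □

**Proposition 4.3.** *Under Assumptions 1 and 2, every limit point of Algorithm DF$(p,\nu)$ is stationary in each of the following cases:*

*(i) the scaled test is used;*

*(ii) the standard test is used, the $f_i$ are analytic, $p<2$ and $p\le\nu$.*

**Proof.** We verify the hypotheses of Proposition 3.3 with $\tau=p-1-\kappa$. For $k\in K$ we have $M_k/\mu_k<\mu_k^{\nu-1}$, so (a) follows from Proposition 4.2. Condition (b) follows from (5) and $\|x_{k+1}-x_k\|\le\bar rM_k$. In case (i) we have $\tau=0$, and (c) follows from Proposition 4.1.

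In case (ii) we have $0<\tau<1$ and $\tau\le\nu-1$. Along $K$, therefore, $u_j=O(\mu_j^\tau)$ and $v_j=O(\mu_j)$. Proposition 3.2 gives

$$\Psi_j-\bar f=f(x_j)-\bar f+O(\mu_j)=o(\mu_j^\tau),\qquad j\in K.$$

For large $k$, let $j$ be the last index of $K$ before $k$. Then $\bar f\le\Psi_k\le\Psi_j$, and $\mu_k=\mu_{j+1}\ge c\mu_j$ by (4). This proves (c). □

## 5. Counterexamples

In this section the standard test is used, $\tilde\alpha_0=\mu_0^\nu$, and $\xi_1,\xi_2,\dots$ denote the coordinates of $x$. The feasible set is a box and each $D_k$ contains all the vectors $\pm e_j$, so Assumptions 1 and 2 hold.

Each example keeps the iterates on a kink by means of the following observation.

**Lemma 5.1.** *Let $f=\hat f+|l|$, where $l$ is linear and the components of $f$ are those of $\hat f$ plus or minus $l$. Suppose that $l(y)=0$, $|l(d)|=1$, and*

$$|\nabla\hat f(\cdot,\mu)^Td|\le\tfrac13\min\{1,\alpha/\mu\}$$

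*on the segment $[y,y+\alpha d]$. Then the step $\alpha$ from $y$ along $d$ does not pass.*

**Proof.** We have $f(x,\mu)=\hat f(x,\mu)+\mu\ln(2\cosh(l(x)/\mu))$, and $\ln\cosh u\ge\frac13\min\{u,u^2\}$ for $u\ge0$. So the step does not decrease $f(\cdot,\mu)$. □

### 5.1. Polynomial components and $p\ge2$

**Proposition 5.2.** *Let $p\ge2$, $\nu>1$, $\gamma>0$ and $\theta=\delta$. There are a problem with four polynomial components on $[-3,3]^5$ and starting data with the following property. When the algorithm uses the ten coordinate directions, in any order, no step is cut by the boundary, and every point $(0,0,s,0,0)$ with $|s|<1$ is a nonstationary limit point.*

Since no step is cut, the case $p=\nu=2$ applies to the original algorithm. It includes the values $\theta=\delta=1/2$ and $\gamma=10^{-6}$ used in [1].

In the construction, each reduction of $\mu$ makes $\xi_2$ change sign. The variable $\xi_3$ then travels between $1$ and $-1$. Its accepted steps keep the trial step too large to detect descent in $\xi_4$ and $\xi_5$.

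Fix an even integer $N\ge4p$, and put

$$a=\tfrac13\ln2,\qquad h(u)=\ln(e^{au}+e^{-2au}),\qquad\text{so that}\qquad h'(u)=a\,\frac{2^u-2}{2^u+1}.$$

Thus $h>0$, $h''>0$, $h'(1)=0$ and $|h'|<1$. Define

$$z_0=\theta^{-1/(2N\nu)},\quad Z=2\theta^{-10/(N\nu)},\quad L=\frac{12}{h'(z_0^N)},\quad \varepsilon=\frac1{20Z^2},$$

$$V(t,s)=(t^2-1)^2+\varepsilon(s-t)^2.$$

For small $\eta,\sigma>0$, chosen below in this order, let

$$P=\xi_1^N+L\eta\,\xi_1^{N-2}\xi_2\xi_3,\qquad Q=\eta\,\xi_1^N\,V(\xi_2/\xi_1^2,\xi_3),$$

$$f=Q+\max\{aP,-2aP\}+\sigma(1-\xi_3^2)(\xi_4+\xi_5)+|\xi_4-\xi_5|.\tag{7}$$

Since $N\ge8$ is even, $Q$ is a nonnegative polynomial. Thus $f$ is the maximum of four polynomials.

On $\xi_4=\xi_5=0$ we have $f(x,\mu)=F+\mu\ln2$, where $F=Q+\mu h(P/\mu)>0$ depends only on $\xi_1,\xi_2,\xi_3$ and $\mu$. Introduce the scaled variables

$$z=\xi_1/\mu^{1/N},\qquad w=\xi_2/\mu^{2/N},\qquad s=\xi_3,$$

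and write $t=w/z^2$. Then $F=\mu\Phi(z,w,s)$, where the smooth function

$$\Phi=\eta z^NV(t,s)+h\big(z^N(1+L\eta ts)\big)$$

does not depend on $\mu$.

Choose $W\ge2Z^2$ so large that $\operatorname{sign}(t)V_t>2L$ whenever $|t|\ge W/Z^2$ and $|s|\le2$. In the variables $(z,w,s)$, define the boxes

$$\begin{aligned}B_0&=[1-\sqrt\eta,Z]\times[-W,W]\times[\tfrac12,\tfrac32],\\ B_1&=B_0\cap\{w\le-\tfrac12\},\\ B_2&=[1-\sqrt\eta,1+\sqrt\eta]\times[-\tfrac32,-\tfrac12]\times[-2,2].\end{aligned}$$

**Lemma 5.3.** *For every sufficiently small $\eta$:*

*(i) the outward derivative of $\Phi$ is positive on all faces of $B_2$, and on those faces of $B_0$ and $B_1$ where $z$ or $w$ is constant;*

*(ii) $\Phi_w>0$ at the points of $B_0$ with $z\ge z_0-\eta$ and $t\ge-1$;*

*(iii) in $B_1$, we have $\Phi_z>0$ if $z\ge1+\sqrt\eta$, and $\Phi_w<0$ if $z\le1+\sqrt\eta$ and $w\le-\frac32$;*

*(iv) $|t^2-1|+|s-t|+|1-s^2|\le C\|\nabla\Phi\|$ on $B_0\cup B_2$.*

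The verification is in Appendix A. Fix such an $\eta$, small enough that also $(1-\sqrt\eta)z_0\ge1$.

We first study an *auxiliary run*, in which $\xi_4=\xi_5=0$ and the tests along $\pm e_4,\pm e_5$ are declared unsuccessful. This run does not depend on $\sigma$, and (4) and (5) hold for it. A *stage* is a maximal sequence of iterations with the same $\mu$. The symbol $o(1)$ refers to $\mu\to0$, uniformly over the stages considered.

**Lemma 5.4.** *Let $\mu$ be small. Suppose that a stage of the auxiliary run starts with trial step at most $\mu^\nu$ and with*

$$z_0\le z\le Z,\qquad |t-1|\le\tfrac1{10},\qquad |s-1|\le\tfrac1{10}.\tag{8}$$

*Then the stage stays in $B_0\cup B_2$ and is finite. It ends with $|z-1|\le\sqrt\eta$ and $(t,s)=(-1,-1)+o(1)$.*

**Proof.** We begin with estimates that hold as long as the iterates have remained in $B_0\cup B_2$. Put

$$G_1=\mu^{1-1/N},\qquad G_2=\mu^{1-2/N},\qquad G_3=\mu.$$

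The $j$th scaled variable is $\xi_jG_j/\mu$. On a fixed bounded neighborhood of the boxes we have $|\partial_jF|\le CG_j$ and $\|\nabla^2F\|\le C\mu^{1-4/N}$.

A step along $\pm e_j$ that stays in this neighborhood and passes has length at most $CG_j^{1/(p-1)}$. Every tested step is at most $\mu^\nu$, or at most $1/\delta$ times an earlier step of the stage that passed. By induction, all tested steps are

$$O(G_2^{1/(p-1)})=o(\mu^{4/N}),$$

where we used $N\ge4p$. They are therefore $o(1)$ in the scaled variables, and none is cut by the boundary.

Each move changes one variable by $o(1)$ and decreases $\Phi$. Hence *no move can leave one of the boxes through a face listed in Lemma 5.3(i)*.

The argument for (6), applied to $F$, gives $\|\nabla F(x_k)\|\le C(M_k^{p-1}+\mu^{1-4/N}M_k)$. Since $p\ge2$, it follows that

$$\|\nabla F(x_k)\|\le CM_k^{p-1}+o(\mu)\qquad\text{and}\qquad\|\nabla F(x_k)\|\le CM_k.\tag{9}$$

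By (5), the sum of $M_k^p$ over these iterations is at most $C\mu$. For $\Gamma\ge\mu$, there are thus at most $C\mu\Gamma^{-p/(p-1)}$ iterations with $\|\nabla F(x_k)\|>\Gamma$. Their total effect on the $j$th scaled variable is at most

$$C(G_j/\Gamma)^{p/(p-1)}.\tag{10}$$

None of them ends the stage, because the last iteration has $M_k<\mu^\nu$ and hence $\|\nabla F(x_k)\|\le C\mu^\nu$.

Now let $\Gamma_1=\sqrt{G_1G_2}$ and $\Gamma_2=\sqrt{G_1G_3}$. Let $k_i$ be the first iteration of the stage with $\|\nabla F(x_k)\|\le\Gamma_i$.

The stage starts in $B_0$. Before $k_2$, the variable $s$ changes by $o(1)$, by (10), and the other faces of $B_0$ cannot be crossed. So the run stays in $B_0$ until $k_2$, and the indices $k_1\le k_2$ exist.

Before $k_1$, the variable $z$ also changes by $o(1)$. At $k_1$ we have $|\Phi_w|\le\Gamma_1/G_2=o(1)$. Lemma 5.3(ii) and compactness force $t<-1$. The point is therefore in $B_1$, and it remains there until $k_2$.

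At $k_2$ both $\Phi_z$ and $\Phi_w$ are $o(1)$. By Lemma 5.3(iii) and compactness, the point is in $B_2$, which it cannot leave.

The stage is finite because $\sum M_k^p<\infty$. At its last iteration $\|\nabla\Phi\|\le C\mu^{\nu-1}$. Since $t<0$ in $B_2$, Lemma 5.3(iv) gives $(t,s)=(-1,-1)+o(1)$. The moves of that iteration add only $o(1)$. □

**Proof of Proposition 5.2.** Start with $\mu_0$ small, $z=z_0$, $t=s=1$ and $\xi_4=\xi_5=0$.

Since $\theta=\delta$ and no step is cut, all positive steps and all the numbers $\mu_k^\nu$ belong to $\{\tilde\alpha_0\theta^j:j\in\mathbb Z\}$. With (4), this shows that each reduction divides $\mu$ by a factor in $[\theta^{-1/\nu},\theta^{-10/\nu}]$. The reduction leaves $t$ and $s$ unchanged and multiplies $z$ by a factor in $[z_0^2,Z/2]$.

By Lemma 5.4, the next stage therefore satisfies (8) with $(t,s)$ replaced by $(-t,-s)$. Its first trial step is $\tilde\alpha_{k+1}\le M_k=\mu_{k+1}^\nu$. The function $\Phi$ is invariant under $(w,s)\mapsto(-w,-s)$, so the lemma applies to every stage, with alternating signs.

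Consequently $\xi_1,\xi_2\to0$, while $\xi_3$ travels between $1+o(1)$ and $-1+o(1)$ infinitely often with vanishing steps. Every point $(0,0,s,0,0)$ with $|s|\le1$ is a limit point of the auxiliary run.

It remains to choose $\sigma$ so that the auxiliary run is the actual run. Consider a test along $\pm e_4$ or $\pm e_5$ in iteration $k\ge1$, with trial step $\alpha$ and current value $\xi_3=s$. Every trial or accepted step since the start of iteration $k-1$ is at most $\theta^{-20}\alpha$. So $M_{k-1}\le C\alpha$, and $s$ differs by at most $C\alpha$ from its value at $x_{k-1}$. Lemma 5.3(iv) and (9) give

$$\mu_k|1-s^2|\le C\|\nabla F(x_{k-1},\mu_{k-1})\|+C\alpha\le C\alpha.$$

For $k=0$ the same bound follows from $|s-1|\le C\alpha$.

Since $|s|\le2$, a small fixed $\sigma$ gives $\sigma|1-s^2|\le\frac13\min\{1,\alpha/\mu_k\}$ at all these tests. By Lemma 5.1 they all fail, as required.

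Finally, at $(0,0,s,0,0)$ the derivative of (7) along $-e_4-e_5$ is $-2\sigma(1-s^2)$, which is negative for $|s|<1$. □

### 5.2. Polynomial components and $\nu<p<2$

**Proposition 5.5.** *Let $1<\nu<p<2$, and let $\gamma,\theta,\delta$ be arbitrary. There are a problem with two polynomial components on $[-3,3]^5$, starting data, and sets $D_k$ satisfying Assumption 2 for which the algorithm has a segment of nonstationary limit points.*

**Proof.** Since $\nu<p$, we can choose an integer $N\ge3$ and a number $\omega$ with

$$\frac N{p-1}<\omega<\frac{N-1}{\nu-1}.\tag{11}$$

Let $f=\psi+|l|$, where

$$\psi=(2+\xi_3)\xi_1^N+(2-\xi_3)\xi_2^N+\tfrac1{12}\xi_3\xi_4,\qquad l=\xi_1+\dots+\xi_5.$$

The directions $d_j=(e_j-e_5)/\sqrt2$ preserve $l$. Each $D_k$ consists of the ten coordinate directions, followed by at most one extra direction.

The run is divided into cycles. A cycle of size $Y$ starts with $l=\xi_4=0$ and

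$$\xi_1=Y,\quad \tfrac Y3\le\xi_2\le\tfrac Y2,\quad |\xi_3|\le Y^{N-1},\quad \tilde\alpha\le Y^{N-1},\quad \theta^{11/\nu}Y^\omega\le\mu\le Y^\omega.\tag{12}$$

For small $Y$, this holds initially if $x_0=(Y,Y/2,0,0,-3Y/2)$ and $\mu_0=Y^\omega$. A cycle has five phases, the last of which may be empty.

| Phase | Extra direction | Used until |
|---|---|---|
| 1 | $-d_1$ | $\xi_1\le\xi_2/2$ |
| 2 | $d_3$ | $\xi_3\ge1$ |
| 3 | $-d_2$ | $\xi_2\le\xi_1/2$ |
| 4 | $-d_3$ | $\xi_3\le0$ |
| 5 | none | $\mu\le\xi_1^\omega$ |

We show by induction over the tests that all coordinate tests fail. Suppose that they have failed so far.

In phases 1–4, as long as $\xi_1,\xi_2\in[Y/30,2Y]$ and $\xi_3\in[-\frac12,\frac32]$, the function $\psi$ decreases along the extra direction at a rate between $cY^N$ and $CY^{N-1}$. Steps that pass are therefore $O(Y^{(N-1)/(p-1)})=o(Y^{N-1})$, and all tested steps are at most $Y^{N-1}$. The stopping rules then keep the variables in the stated ranges.

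Along the extra direction, every step up to $\alpha^*=cY^{N/(p-1)}$ passes. Each iteration of phases 1–4 thus ends with a trial step of at least $\theta\delta\alpha^*$. By (11), $\alpha^*/\mu\to\infty$ as $Y\to0$. So $\mu$ is constant in these phases, and all their trial steps after the first iteration of the cycle exceed $\mu$. The coordinate derivatives of $\psi$ are at most $1/3$ in modulus, so Lemma 5.1 shows that the coordinate tests fail.

In the first iteration and in phase 5, we have $|\xi_3|\le Y^{N-1}$. The derivatives of $\psi$ along the coordinate tests are then $O(Y^{N-1})$. By (4),

$$\alpha/\mu\ge c\mu^{\nu-1}\ge cY^{\omega(\nu-1)}.$$

By (11) and Lemma 5.1, these tests fail too.

Phases 1–4 terminate, because repeated failures bring the trial step below $\alpha^*$ and each success moves by at least $\delta\alpha^*$. Phase 5 terminates because all its tests fail. At that point (12) holds with a new size $Y'\in[Y/9,Y/4]$. The lower bound on $\mu$ is inherited if phase 5 is empty, and follows from (4) otherwise.

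Hence $Y\to0$, and every point $(0,0,s,0,-s)$ with $0<s\le1$ is a limit point. There the derivative of $f$ along $-d_4$ is $-s/(12\sqrt2)<0$. □

### 5.3. Infinitely differentiable components

**Proposition 5.6.** *Let $p,\nu>1$ and $\gamma,\theta,\delta$ be arbitrary. There are a problem with two $C^\infty$ components on $[-1,1]^4$ and starting data for which the algorithm, with directions $e_1,-e_1,\dots,e_4,-e_4$, has a nonstationary limit point.*

**Proof.** Let $\varepsilon_j=2^{-j^2}$. For $j\ge1$, divide $I_j=[2^{-j-1},2^{-j}]$ into four equal parts. Counting from the right, call the first part $T_j$ and the third $U_j$. Choose smooth functions $\phi$ and $\chi$, vanishing on $(-\infty,0]$, such that:

- $\chi=(-1)^j\varepsilon_j$ on $I_j\setminus T_j$, and $\chi$ is constant on $[\frac12,\infty)$;
- $\phi'>0$ on $(0,\infty)$, and $\phi'\ge|\chi'|+\varepsilon_j$ on $T_j$;
- $\phi'=\varepsilon_{j+1}^{2\nu p}$ on $U_j$.

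Interpolating with rescaled copies of one cutoff function makes the derivatives of order $i$ on $I_j$ of size $O(2^{(i+1)j}\varepsilon_{j-1})$. Both functions are therefore $C^\infty$ at zero.

Let $\sigma$ be a smooth function supported in $[-\frac12,\frac12]$, with $0\le\sigma\le\frac13$ and $\sigma(0)>0$. Put

$$\psi=\phi(\xi_1)+\chi(\xi_1)\xi_2,\qquad f=\psi+\sigma(\xi_2)(\xi_3+\xi_4)+|\xi_3-\xi_4|,$$

$$h_j=(\varepsilon_{j+1}^{2\nu p}/\gamma)^{1/(p-1)},\qquad H_j=(\varepsilon_j/\gamma)^{1/(p-1)}.$$

For large $J$, start with $\xi_1\in U_J$, $\xi_2=(-1)^{J+1}$, $\xi_3=\xi_4=0$ and $\tilde\alpha_0=h_J$. Consider the auxiliary run in which the tests along $\pm e_3,\pm e_4$ are declared unsuccessful.

Since $\partial_1\psi>0$ for $\xi_1>0$, the variable $\xi_1$ never increases. Accepted steps from points with $\xi_1\in I_j$ are $o(2^{-j})$, so $\xi_1$ stays positive. It tends to zero, because $M_k\to0$ and the argument for (6) gives $\partial_1\psi(x_k)\to0$.

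For $j>J$, crossing the first half of $U_j$ takes at least $c2^{-j}/h_j$ steps of length at most $h_j$. After each of them the trial step is at most $h_j\le H_j$. In the same iteration, $\xi_2$ therefore moves toward $(-1)^{j+1}$ by at least $\delta H_j$, or ends at that bound. It cannot move the other way while $\xi_1\in U_j$.

Since $2^{-j}H_j/h_j\to\infty$, the bound is reached in the first half of $U_j$. After the next move of $\xi_1$, the following iteration has $M_k\le h_j$. Thus $\xi_2$ crosses $[-1,1]$ infinitely often, and whenever $\xi_1\in I_j$ with $j>J$,

$$\mu\le h_{j-1}^{1/\nu}=C\varepsilon_j^{2p/(p-1)},\qquad \|\nabla\psi\|\ge\varepsilon_j.\tag{13}$$

Now consider a test along $\pm e_3$ or $\pm e_4$ in iteration $k$. If $\sigma(\xi_2)=0$, it fails by Lemma 5.1. Otherwise $k\ge1$, and $x_{k-1}$ has $|\xi_2|\le\frac34$ and $\xi_1\in I_j$ for some $j>J$. No step of iteration $k-1$ is cut, so the argument for (6) gives

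$$\varepsilon_j\le C(M_{k-1}^{p-1}+M_{k-1})\le CM_{k-1}^{(p-1)/p}.$$

By (4) and (13), the trial step is at least $c\varepsilon_j^{p/(p-1)}\ge\mu_k$. The test again fails by Lemma 5.1.

The auxiliary run is therefore the actual run, and the origin is one of its limit points. The derivative of $f$ there along $-e_3-e_4$ is $-2\sigma(0)<0$. □

Propositions 4.3, 5.2, 5.5 and 5.6 give the classification.

**Corollary 5.7.** *Fix $p,\nu>1$, $\gamma>0$ and $\theta=\delta\in(0,1)$. Consider the property that all limit points of Algorithm DF$(p,\nu)$ are stationary, for all problems of a given class satisfying Assumption 1, all directions satisfying Assumption 2, and all starting data.*

*(i) With the standard test, the property holds for polynomial components, or for analytic components, if and only if $p<2$ and $p\le\nu$.*

*(ii) With the standard test, it fails for $C^\infty$ components.*

*(iii) With the scaled test, it holds for $C^2$ components.*

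We do not know whether Proposition 5.5 holds with a fixed set of directions. All three examples start on a kink and use the common trial step of the algorithm analyzed in [1]. They do not cover the variant with one stepsize per direction that is used in the unconstrained experiments of that paper.

## A. Appendix

**Proof of Lemma 5.3.** Put $g=h'(z^N(1+L\eta ts))$. Differentiation gives

$$\Phi_w=\eta z^{N-2}(V_t+Lgs),\qquad \Phi_s=\eta z^N(V_s+Lgt),\tag{14}$$

$$z\Phi_z+2w\Phi_w=Nz^N\big(\eta V+g(1+L\eta ts)\big),\tag{15}$$

where $V_t=4t(t^2-1)+2\varepsilon(t-s)$ and $V_s=2\varepsilon(s-t)$. In this proof, constants do not depend on $\eta$.

On the boxes we have $g=h'(z^N)+O(\eta)$ and $\Phi_z=Nz^{N-1}(h'(z^N)+O(\eta))$. For small $\eta$, it follows that $\Phi_z<0$ at $z=1-\sqrt\eta$ and $\Phi_z>0$ for $z\ge1+\sqrt\eta$. It also follows that $g\ge-C\sqrt\eta$ throughout, and $|g|\le C\sqrt\eta$ when $|z-1|\le\sqrt\eta$.

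The remaining signs follow from (14).

- If $|w|=W$, then $|Lgs|\le2L$, and $w\Phi_w>0$ by the choice of $W$.
- On the face $w=-\frac12$ of $B_1$ or $B_2$, we have $-0.6\le t\le-1/(2Z^2)$. Thus $V_t\ge2.56|t|-5.2\varepsilon\ge1/Z^2$, while $Lgs\ge-C\sqrt\eta$. So $\Phi_w>0$.
- If $|z-1|\le\sqrt\eta$ and $w\le-\frac32$, then $t\le-1.4$ and $V_t<-5$. So $\Phi_w<0$.
- On the faces $|s|=2$ of $B_2$, we have $|t|\le1.6$ and $\operatorname{sign}(s)V_s\ge0.8\varepsilon$. So $s\Phi_s>0$.
- At the points in (ii), we have $g\ge h'(z_0^N)/2$, so $Lgs\ge3$. Also $V_t\ge-8/(3\sqrt3)-5\varepsilon>-2$. So $\Phi_w>0$.

This proves (i)–(iii).

For (iv), let $E=|t^2-1|+|s-t|$. On $B_0\cup B_2$ we have $|t|+|s-t|\ge0.4$. Since

$$|s-t|=\frac{|V_s|}{2\varepsilon},\qquad |t|\,|t^2-1|=\frac{|V_t+V_s|}4,$$

and $t$ is bounded, we obtain $E\le C(|V_t|+|V_s|)$. We also have $V\le CE$ and $|1-s^2|\le CE$.

By (15), $|g|\le C(\|\nabla\Phi\|+\eta E)$. By (14), therefore,

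$$E\le C\big(\|\nabla\Phi\|/\eta+|g|\big)\le C\|\nabla\Phi\|/\eta+C\eta E.$$

For small $\eta$ the last term can be absorbed on the left. This proves (iv), with a constant that depends on $\eta$. □
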